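\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}

\title{A Sharp Separation Threshold for the Identifiability\\of Beta Mixtures Using Sparse Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Different Beta mixtures can share the same density, in which case their components cannot be recovered from data. Ahmad, Murphy and Krylov proved that a mixture of two components is identifiable when the difference of their shape vectors is not an integer vector. We allow any number $k$ of components and determine how large integer differences must be to do no harm. If every integer difference has maximum norm greater than $1+\sqrt{2k-2}$, the mixture is identifiable for all weights outside finitely many hyperplanes. This is optimal up to an additive constant: some configurations with separation at least $\lfloor\sqrt{2k-4}\rfloor$ are non-identifiable for every choice of weights. Separation $\sqrt{8k}+5/2$ gives identifiability for all weights, and this is optimal up to a factor $\sqrt3+o(1)$. For two components we obtain a necessary and sufficient condition, which involves only seven differences up to sign. We also compute the rank of the Fisher information and extend the first guarantee, for almost all weights, to Dirichlet mixtures.
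\end{abstract}

\section{Introduction}

Finite Beta mixtures are a standard model for heterogeneous data in the unit interval, such as proportions and similarity scores. In applications the individual components carry a meaning. For instance, the Beta-SOD method of Ahmad, Murphy and Krylov~\cite{AMK} reads one mixing weight as the fraction of mislabeled image pairs. Such a reading requires {\it identifiability}: the density must determine the components and their weights. The Beta family does not have this property in general~\cite{AH}, because multiplication by $x+(1-x)=1$ splits any Beta density into two others.

Two remedies are known. One confines all candidate components to a small part of the parameter space~\cite{NG}. The other leaves the candidates unrestricted, but assumes that the true shape vectors do not differ by an element of $\Z^2$. This is the hypothesis of the two-component theorem~\cite[Thm.~1]{AMK}. It excludes every mixture with integer shapes, however far apart the components are.

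In this work we replace the exclusion by a quantitative condition. For a set $\Theta\subset\R^2_{>0}$ of $k\ge2$ shape vectors, define the {\it separation}
\begin{equation}
s(\Theta)=\min\{\|\theta-\theta'\|_\infty:\ \theta,\theta'\in\Theta,\ \theta-\theta'\in\Z^2\setminus\{0\}\},
\label{eq:sep}
\end{equation}
with $\min\emptyset=\infty$. Pairs with a non-integer difference are ignored, even when they are very close. The theorem of~\cite{AMK} is the case $k=2$, $s(\Theta)=\infty$. Let $\tau(k)$ be the least positive integer such that $s(\Theta)\ge\tau(k)$ guarantees identifiability for almost all weights, against all Beta mixtures with at most $k$ components. Let $\tau^*(k)$ be the corresponding integer for all weights.

Our approach rests on a comparison of two counts. A second representation of a mixture yields a sparse polynomial vanishing on the line $x+y=1$. By a theorem of Lebl and Peters~\cite{LP}, an indecomposable polynomial of this kind and of degree $d$ has more than $d/2$ terms. However, only about $d^2/(2s^2)$ exponents at mutual distance $s$ fit into degree $d$. Hence a polynomial with such exponents needs about $s^2/2$ terms. Certain circulant determinants are asymptotically extremal for both counts at once, which makes the bound sharp.

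The paper makes four contributions:
\begin{itemize}
\item We locate the threshold for almost all weights to within less than $2$ of $\sqrt{2k}$, for every $k\ge2$ (Theorem~\ref{th:main}):
\begin{equation}
\lfloor\sqrt{2k-4}\rfloor+1\le\tau(k)\le\lfloor\sqrt{2k-2}\rfloor+2.
\label{eq:tau}
\end{equation}
This leaves two consecutive values, unless $2k-2$ or $2k-3$ is a square. The proof uses an exact criterion on the shapes (Theorem~\ref{th:dich}).

\item We determine the order of the threshold for all weights (Theorem~\ref{th:main}):
\begin{equation}
\sqrt{8k/3}-3<\tau^*(k)<\sqrt{8k}+7/2.
\label{eq:taustar}
\end{equation}
Thus $\liminf\tau^*(k)/\tau(k)>1$. We do not determine the leading constant of $\tau^*(k)$.

\item We list all non-identifiable two-component mixtures (Theorem~\ref{th:two}).

\item We show that $\sqrt{2k}+O(1)$ is also the threshold for a nonsingular Fisher information at all weights, and we give a guarantee for Dirichlet mixtures with any number of components (Theorems~\ref{th:fisher} and~\ref{th:dir}).
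\end{itemize}

\section{Related work in mixture identifiability}
\label{sec:related}

The classical theory, due to Teicher~\cite{Te} and to Yakowitz and Spragins~\cite{YS}, identifies uniqueness of all finite mixtures with linear independence of the component family. Its failure for the Beta family was pointed out by Ahmad and Al-Hussaini~\cite{AH}. The positive result of~\cite{AMK} is obtained from the poles of the Mellin transform. Tang~\cite{Tang} gives a closed-form test for non-identifiability. We know that thesis only from its abstract, and it may overlap with our two-component classification.

The closest later work is that of Nguyen and Gupta~\cite{NG} on Dirichlet mixtures with $J$ parts. They prove identifiability when both representations are restricted to a slice of fixed total or to a box-type region, and when both have fewer than $J$ components. For Beta mixtures the last condition permits a single component. They also prove that linear relations split over classes modulo $\Z^J$. The case $s(\Theta)=\infty$ follows readily from this for every $k$, so we regard it as known. Our subject is finite separation. Integer shifts have also been studied as an obstruction for infinite mixtures~\cite{LBRH}, and as a cause of first-order degeneracy in Gamma~\cite{HN} and logistic~\cite{Shi} mixtures.

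Our algebraic tools come from CR geometry. D'Angelo, Kos and Riehl~\cite{DKR} found the sharp degree bound for polynomials with positive coefficients that equal $1$ on $x+y=1$. Lebl and Peters~\cite{LP} extended it to arbitrary signs. The positive case has been used in algebraic statistics for models of maximum likelihood degree one~\cite{ANO}. The polynomials behind our lower bounds are D'Angelo's group-invariant polynomials. Their coefficients were analyzed by Loehr, Warrington and Wilf~\cite{LWW}, and they also occur in the study of Togliatti systems~\cite{MM}. The limiting $3:1$ ratio of their signs appears in work of Grundmeier~\cite{Gr}. What we add is the separation problem, the choice of an extremal lattice, and the resulting thresholds for mixtures.

\section{Linear Relations Among Beta Densities}
\label{sec:rel}

For $\theta=(a,b)\in\R^2_{>0}$ and $x\in(0,1)$, write
\[
g_\theta(x)=x^{a-1}(1-x)^{b-1},\qquad f(x;\theta)=g_\theta(x)/B(\theta),
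\]
where $B$ is the Beta function. A {\it configuration} is a set $\Theta=\{\theta_1,\dots,\theta_k\}$ of $k\ge2$ distinct shape vectors. Given positive weights $\omega_i$ with sum $1$, the mixture density is
\begin{equation}
F=\sum_{i=1}^k\omega_i f(\cdot\,;\theta_i)=\sum_{i=1}^k c_i\,g_{\theta_i},\qquad c_i=\frac{\omega_i}{B(\theta_i)}.
\label{eq:mix}
\end{equation}
We regard $c$ also as a function on $\R^2_{>0}$ with support $\Theta$. A {\it competitor} is a function $c'\ge0$ on $\R^2_{>0}$ with at most $k$ support points, such that $c'\ne c$ and $F=\sum_\theta c'(\theta)g_\theta$. Integration shows that its weights $c'(\theta)B(\theta)$ have sum $1$. The mixture is {\it identifiable} if it has no competitor. No separation is required of competitors. One cannot allow them $k+1$ points, because
\begin{equation}
g_{(a,b)}=g_{(a+1,b)}+g_{(a,b+1)}.
\label{eq:split}
\end{equation}

A {\it relation} is a nonzero, finitely supported function $r:\R^2_{>0}\to\R$ with $\sum_\theta r(\theta)g_\theta=0$. The $g_\theta$ are positive and pairwise non-proportional, so a relation takes both signs and has at least three support points. A relation is {\it indecomposable} if it is not the sum of two relations with disjoint supports. By induction on the size of the support, every relation is a sum of indecomposable relations with disjoint supports. We fix such a decomposition and call its summands {\it blocks}. A {\it class} is a coset of $\Z^2$ in $\R^2$.

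\vskip 0.15cm
\noindent{\bf Reduction to one class.}
Without the logarithmic terms, the first lemma is the Beta case of~\cite[Lemma~16]{NG}. The logarithms are needed in Sec.~\ref{sec:ext}.

\begin{lemma}\label{lem:class}
Let $\eta_1,\dots,\eta_L\in\R^2_{>0}$ lie in distinct classes, and let $R_l,S_l,U_l$ be rational functions with no poles in $\mathbb{C}\setminus\{0,1\}$. If
\[
\sum_{l=1}^L g_{\eta_l}(x)\big[R_l(x)+S_l(x)\log x+U_l(x)\log(1-x)\big]=0\quad\text{on }(0,1),
\]
then $R_l=S_l=U_l=0$ for every $l$.
\end{lemma}

\begin{IEEEproof}
Write $\eta_l=(a_l,b_l)$. The pairs $(u_l,v_l)=(e^{2\pi\mathrm{i}a_l},e^{2\pi\mathrm{i}b_l})$ are distinct. Fix $x\in(0,1)$ and continue the identity analytically $\mu$ times around $0$ and $\nu$ times around $1$. This gives
\[
\sum_l u_l^\mu v_l^\nu h_l(\mu,\nu)=0\quad\text{for all }(\mu,\nu)\in\Z^2,
\]
where $h_l$ is the affine function
\[
h_l(\mu,\nu)=g_{\eta_l}(x)\big[R_l(x)+S_l(x)(\log x+2\pi\mathrm{i}\mu)+U_l(x)(\log(1-x)+2\pi\mathrm{i}\nu)\big].
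\]
Let $E_1,E_2$ be the unit shifts in $\mu,\nu$. They preserve each space $H_l=\{u_l^\mu v_l^\nu h:\ h\text{ affine}\}$. Fix $l$. For each $l'\ne l$, apply $(E_1-u_{l'})^2$ if $u_{l'}\ne u_l$, and $(E_2-v_{l'})^2$ otherwise. This operator annihilates $H_{l'}$ and is injective on $H_l$. Therefore $h_l=0$, which gives $S_l(x)=U_l(x)=R_l(x)=0$.
\end{IEEEproof}

Consequently, the restriction of a relation to a class is zero or a relation, and an indecomposable relation is supported in one class.

\vskip 0.15cm
\noindent{\bf Degree and packing.}
We use the following result.

\smallskip
\noindent{\it Theorem A (Lebl and Peters~\cite[Thm.~2.4]{LP}):} Let $P\in\R[X,Y,Z]$ be homogeneous of degree $d$, have $N$ monomials, vanish on $X+Y+Z=0$, and be divisible by none of $X,Y,Z$. Suppose that $P$ is not a sum of two nonzero polynomials that vanish on this plane and have no monomial in common. Then $d\le2N-5$.
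\smallskip

Put $T_d=\{(i,j)\in\Z^2_{\ge0}:i+j\le d\}$. Let $r$ be an indecomposable relation with $N$ support points. Taking extrema over its support, set
\[
\eta=(\min a,\min b),\qquad d=\max(a+b)-\min a-\min b,
\]
and define
\begin{equation}
P_r(X,Y,Z)=\sum_{(i,j)\in T_d}r\big(\eta+(i,j)\big)X^iY^j(-Z)^{d-i-j}.
\label{eq:hom}
\end{equation}
By the choice of $\eta$ and $d$, no variable divides $P_r$. A nonempty partial sum of its terms vanishes on $X+Y+Z=0$ exactly when it vanishes at all points $(x,1-x,-1)$, that is, when the corresponding part of $r$ is a relation. So Theorem~A applies and gives
\begin{equation}
\operatorname{supp}r\subset\eta+T_d,\qquad d\le2N-5.
\label{eq:deg}
\end{equation}

\begin{lemma}\label{lem:pack}
Let an indecomposable relation have $p$ support points in $\Theta$ and $m$ outside $\Theta$.
\begin{itemize}
\item[(a)] If $m\le1$, then $s(\Theta)\le1+\sqrt{2p+2m-4}$.
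\item[(b)] If $m\le p$, then $s(\Theta)<\sqrt{8p}+5/2$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Since $p+m\ge3$, either hypothesis gives $p\ge2$. By Eq.~\ref{eq:deg}, $s=s(\Theta)$ is then an integer with $1\le s\le d$. Put $q=\lfloor d/s\rfloor\ge1$. The map
\[
\eta+(i,j)\mapsto(\lfloor i/s\rfloor,\lfloor j/s\rfloor)
\]
sends $\eta+T_d$ into $T_q$. Two points with the same image are at distance less than $s$, so the map is injective on the $p$ points of $\Theta$. We therefore have
\begin{equation}
2p\le(q+1)(q+2),\qquad qs\le d\le2p+2m-5.
\label{eq:two}
\end{equation}

If $m\le1$, these inequalities give $qs\le q^2+3q-1$. As $s$ is an integer, $s\le q+2$. Hence $s(s-2)\le qs\le2p+2m-5$, which is (a).

If $m\le p$, they give $qs\le4p-5\le2q^2+6q-1$, so $s\le2q+5$. Hence $s(s-5)\le2qs\le8p-10$. Thus $(s-5/2)^2<8p$, which gives (b).
\end{IEEEproof}

\vskip 0.15cm
\noindent{\bf Extremal relations.}
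Our examples use a second known result.

\smallskip
\noindent{\it Theorem B (Loehr, Warrington and Wilf~\cite[Thm.~18]{LWW}):} Let $2\le s<n$ be integers and $\zeta=e^{2\pi\mathrm{i}/n}$. For $(i,j)\in T_n$, the coefficient of $x^iy^j$ in
\begin{equation}
\Phi(x,y)=\prod_{l=0}^{n-1}\big(1-\zeta^lx-\zeta^{sl}y\big)\in\Z[x,y]
\label{eq:phi}
\end{equation}
is nonzero exactly when $n$ divides $i+sj$. Its sign is then $(-1)^{\gcd(i,\,j,\,(i+sj)/n)}$.
\smallskip

\begin{lemma}\label{lem:lattice}
For every integer $s\ge2$ there is a relation supported on exactly $\lceil s^2/2\rceil+3$ integer points, any two of which are at distance at least $s$ in the maximum norm. The numbers $N_+$ and $N_-$ of points where it is positive and negative satisfy
\[
N_+\le N_-\le\tfrac38(s+3)^2.
\]
\end{lemma}

\begin{IEEEproof}
Take $n=s^2+1$, and let $r(i+1,j+1)$ be the coefficient of $x^iy^j$ in $\Phi$. The factor with $l=0$ shows that $\Phi(x,1-x)=0$, so $r$ is a relation. By Theorem~B, its support is a translate of $\Lambda\cap T_n$, where
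\[
\Lambda=\{(i,j)\in\Z^2:\ n\mid i+sj\}.
\]

The lattice $\Lambda$ has index $n$. It contains $u=(1,s)$ and $v=(s,-1)$, which are orthogonal and have Euclidean length $\sqrt n$. They therefore form a basis. Any nonzero vector of $\Lambda$ other than $\pm u,\pm v$ has Euclidean length at least $\sqrt{2n}$, and so has maximum norm at least $\sqrt n>s$. This proves the claim about distances.

Next we count the points. The triangle with vertices $(0,0),(n,0),(0,n)\in\Lambda$ has the area of $n/2$ fundamental cells. Since $\gcd(s,n)=1$, its legs contain no lattice points except their ends. A point $(n-j,j)$ lies in $\Lambda$ exactly when $n\mid(s-1)j$. The hypotenuse thus consists of $e=\gcd(s-1,n)=\gcd(s-1,2)$ primitive segments, and there are $e+2$ boundary points. Pick's formula gives
\[
|\Lambda\cap T_n|=\frac n2+\frac{e+2}{2}+1=\lceil s^2/2\rceil+3.
\]

It remains to count signs. By Theorem~B, the positive coefficients are those with $(i,j)\in2\Lambda$. A nonzero point of $2\Lambda\cap T_n$ is uniquely of the form $2tw$, with $t\ge1$ an integer and $w$ primitive in $\Lambda$. Send it to $(2t-1)w$, and send the origin to $(n,0)$. The vector $(n,0)$ is primitive and its double is outside $T_n$, so this is an injection into $(\Lambda\setminus2\Lambda)\cap T_n$. Hence $N_+\le N_-$.

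Also, $N_+$ is the number of points of $\Lambda$ in the triangle $z_1,z_2\ge0$, $z_1+z_2\le n/2$. The cells
\[
\lambda+\{\alpha u+\beta v:\ |\alpha|,|\beta|\le1/2\},\qquad\lambda\in\Lambda,
\]
have area $n$ and cover the plane. Within a cell, each coordinate differs from that of $\lambda$ by at most $(s+1)/2$, and the sum of the coordinates by at most $s$. So the cells of these $N_+$ points cover the region $z_1,z_2\ge(s+1)/2$, $z_1+z_2\le n/2-s$. If $n/2\ge2s+1$, comparison of areas gives
\[
N_+\ge\frac{(n/2-2s-1)^2}{2n}\ge\frac n8-s-\frac12.
\]
Otherwise the last expression is negative and is still a lower bound. Therefore
\[
N_-\le\frac{s^2+7}{2}-\frac{s^2+1}{8}+s+\frac12=\frac{3s^2+8s+31}{8}\le\frac38(s+3)^2,
\]
which completes the proof.
\end{IEEEproof}

\section{Identifiability of separated Beta mixtures}
\label{sec:main}

This section proves the threshold bounds, stated in Theorem~\ref{th:main}, and then settles the case of two components. We begin by showing that, for fixed shapes, identifiability holds either for almost all weights or for none.

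Let $V(\Theta)$ be the linear span of $\{g_\theta:\theta\in\Theta\}$. Call $\Theta$ {\it degenerate} if some relation has at most one support point outside $\Theta$. Equivalently, either $\dim V(\Theta)<k$, or $V(\Theta)$ contains a Beta density with shape vector outside $\Theta$.

\begin{theorem}\label{th:dich}
Let $\Theta$ be a configuration of $k$ points.
\begin{itemize}
\item[(a)] If $\Theta$ is degenerate, the mixture in Eq.~\ref{eq:mix} is non-identifiable for every choice of weights.
\item[(b)] Otherwise, it is identifiable for all weight vectors outside finitely many hyperplanes through the origin of $\R^k$, and hence for almost all weights. Moreover, it is identifiable whenever $c_1,\dots,c_k$ are linearly independent over $\Q$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Take a relation $r$ with at most one support point outside $\Theta$, and choose its sign so that $r\le0$ outside $\Theta$. It is positive somewhere on $\Theta$. As in the proof of Carath\'eodory's theorem, put
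\[
t=\min\{c_i/r(\theta_i):\ r(\theta_i)>0\}>0,\qquad c'=c-tr.
\]
Then $c'\ge0$, $c'\ne c$, and $c'$ represents $F$. Its support loses at least one point of $\Theta$ and gains at most one new point. So $c'$ is a competitor.

(b) Let $c'$ be a competitor with support $\Theta'$. Since $\dim V(\Theta)=k$, we have $\Theta'\ne\Theta$. Every point of $\Theta'\setminus\Theta$ lies in the support of a block of $c-c'$. That block has at most $2k$ support points. It also takes a positive value, necessarily at a point of $\Theta$. By Eq.~\ref{eq:deg}, $\Theta'$ is contained in the finite set
\[
\Theta+\{z\in\Z^2:\ \|z\|_\infty\le4k-5\},
\]
which does not depend on the weights.

For any $\Theta'\ne\Theta$ with $|\Theta'|\le k$, consider the subspace
\[
L(\Theta')=\Big\{z\in\R^k:\ \sum_i z_ig_{\theta_i}\in V(\Theta')\Big\}.
\]
Suppose that $L(\Theta')=\R^k$. Then $V(\Theta)\subset V(\Theta')$, and comparison of dimensions gives $|\Theta'|=k$ and $V(\Theta')=V(\Theta)$. A point of $\Theta'\setminus\Theta$ then shows that $\Theta$ is degenerate, a contradiction. Thus every $L(\Theta')$ is proper, and the non-identifiable vectors $c$ lie in finitely many of them. The map $\omega\mapsto c$ is linear and invertible, so the first claim follows.

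Finally, by Lemma~\ref{lem:class}, the equation $\sum_i z_ig_{\theta_i}=\sum_{\theta\in\Theta'}z'_\theta g_\theta$ holds exactly when it holds within each class. In each class, remove a common factor and expand in powers of $x$. This turns the equation into a linear system in $(z,z')$ with integer coefficients. Its projection $L(\Theta')$ is therefore defined over $\Q$. Being proper, it contains no vector with rationally independent coordinates.
\end{IEEEproof}

Degeneracy can be checked by finitely many rank computations over $\Q$. Indeed, one may pass to a block, and then Eq.~\ref{eq:deg} shows that the extra point differs from a point of $\Theta$ by an integer vector of norm at most $2k-3$.

\begin{theorem}\label{th:main}
Let $k\ge2$, and consider mixtures of $k$ Beta distributions with configuration $\Theta$.
\begin{itemize}
\item[(a)] If $s(\Theta)>1+\sqrt{2k-2}$, the mixture is identifiable for all weights outside finitely many hyperplanes through the origin. It is identifiable whenever the numbers $\omega_i/B(\theta_i)$ are linearly independent over $\Q$.
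\item[(b)] There is a configuration with $s(\Theta)\ge\lfloor\sqrt{2k-4}\rfloor$ for which the mixture is non-identifiable for every choice of weights.
\item[(c)] If $s(\Theta)\ge\sqrt{8k}+5/2$, the mixture is identifiable for every choice of weights.
\item[(d)] There is a non-identifiable mixture with $s(\Theta)\ge\lfloor\sqrt{8k/3}\rfloor-3$.
\end{itemize}
Consequently, Eqs.~\ref{eq:tau} and~\ref{eq:taustar} hold.
\end{theorem}

\begin{IEEEproof}
(a) Suppose that a relation has at most one support point outside $\Theta$. Any of its blocks has $m\le1$ and $p\le k$. Lemma~\ref{lem:pack}(a) gives $s(\Theta)\le1+\sqrt{2k-2}$, contrary to the hypothesis. So $\Theta$ is not degenerate, and Theorem~\ref{th:dich}(b) applies.

(b) Adding a point from a previously unused class preserves both separation and degeneracy. By Theorem~\ref{th:dich}(a), it suffices to find a degenerate configuration with at most $k$ points and separation at least $s=\lfloor\sqrt{2k-4}\rfloor$. If $s\le1$, take $\{(1,1),(2,1)\}$ and use Eq.~\ref{eq:split}. If $s\ge2$, delete one point from the support of the relation in Lemma~\ref{lem:lattice}. The remaining set is degenerate and has $\lceil s^2/2\rceil+2\le k$ points.

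(c) Let $c'$ be a competitor with support $\Theta'$, and put $r=c-c'$. Since $|\Theta'|\le|\Theta|$,
\begin{equation}
|\operatorname{supp}r\setminus\Theta|=|\Theta'\setminus\Theta|\le|\Theta\setminus\Theta'|\le|\operatorname{supp}r\cap\Theta|.
\label{eq:balance}
\end{equation}
The supports of the blocks partition $\operatorname{supp}r$, so some block has $m\le p\le k$. Lemma~\ref{lem:pack}(b) gives $s(\Theta)<\sqrt{8k}+5/2$, contrary to the hypothesis.

(d) Put $s=\lfloor\sqrt{8k/3}\rfloor-3$. If $s\le1$, the example in (b) suffices, since every separation is at least $1$. Otherwise take $r$ from Lemma~\ref{lem:lattice}, so that $N_+\le N_-\le k$. Choose a set $\Theta_0$ of $k-N_-$ shape vectors in distinct classes other than $\Z^2$. Then
\[
\sum_{r(\theta)<0}|r(\theta)|g_\theta+\sum_{\theta\in\Theta_0}g_\theta
=\sum_{r(\theta)>0}r(\theta)g_\theta+\sum_{\theta\in\Theta_0}g_\theta.
\]
After normalization, the left side is a mixture of exactly $k$ components with separation at least $s$, and the right side is a competitor.
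\end{IEEEproof}

The probability-one statement in~\cite[Thm.~2]{AMK} depends on the shapes having a continuous distribution. Part (a) gives a version in which they may all be integers.

\begin{corollary}
Let $\Theta$ be a random configuration of $k$ points with $s(\Theta)>1+\sqrt{2k-2}$ almost surely. If the weights have a density on the simplex conditionally on $\Theta$, the mixture is identifiable with probability $1$.
\end{corollary}

\begin{IEEEproof}
Given $\Theta$, the weights for which $c_1,\dots,c_k$ are rationally dependent lie in countably many hyperplanes through the origin. These have conditional probability zero, and Theorem~\ref{th:main}(a) covers all other weights.
\end{IEEEproof}

For two components, the exceptional shapes and weights can be listed exactly.

\begin{theorem}\label{th:two}
Let $\theta_1\ne\theta_2$, let $F=\omega_1f(\cdot\,;\theta_1)+\omega_2f(\cdot\,;\theta_2)$, and put
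\[
\delta=\theta_2-\theta_1,\qquad\kappa=\frac{\omega_2B(\theta_1)}{\omega_1B(\theta_2)}.
\]
The mixture is non-identifiable if and only if, possibly after exchanging the labels, one of the following holds:
\begin{itemize}
\item[(i)] $\delta\in\{(1,0),(0,1),(1,-1)\}$;
\item[(ii)] $\delta\in\{(2,0),(0,2)\}$ and $\kappa=1$;
\item[(iii)] $\delta\in\{(2,-1),(-1,2)\}$ and $\kappa\in\{1,1/2\}$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Write $y=1-x$, and let $\eta_0$ be the coordinatewise minimum of $\theta_1$ and $\theta_2$. In case (i), $\Theta$ consists of two points of $\eta_0+T_1$, so it is degenerate by Eq.~\ref{eq:split}. Since $\kappa=c_2/c_1$, cases (ii) and (iii) say precisely that $F/g_{\eta_0}$ is, term by term, a positive multiple of one side of one of the identities
\begin{equation}
y+x^2=x+y^2,\qquad1+x^2=2x+y^2,\qquad1+y^2=2y+x^2.
\label{eq:three}
\end{equation}
The other side then supplies a competitor.

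Conversely, let $c'$ be a competitor. The relation $r=c-c'$ has three or four support points, so it is indecomposable. If it has three, Eq.~\ref{eq:deg} shows that its support is $\eta+T_1$. By Eq.~\ref{eq:balance} this set contains $\Theta$, which is case (i).

If it has four, then $r=c$ on $\Theta$, and $r$ is negative at two other points. Eq.~\ref{eq:deg} gives $d\in\{2,3\}$. It suffices to show that a relation with these signs comes from Eq.~\ref{eq:three}.

Let $d=2$. Then $P_r(x,y,-1)$, with $x,y$ now independent variables, has the form
\[
(1-x-y)(\alpha+\beta x+\gamma y)=\alpha+(\beta-\alpha)x+(\gamma-\alpha)y-\beta x^2-(\beta+\gamma)xy-\gamma y^2.
\]
Exactly two of the six coefficients vanish, and at least two of $\alpha,\beta,\gamma$ are nonzero. If one of $\alpha,\beta,\gamma$ is zero, then $(\alpha,\beta,\gamma)$ is proportional to $(0,1,-1)$, $(1,0,1)$ or $(1,1,0)$. If none is zero, it is proportional to $(1,1,1)$, $(1,-1,1)$ or $(1,1,-1)$. The triples $(1,0,1)$, $(1,1,0)$ and $(1,1,1)$ give three coefficients of the same sign. The other three give Eq.~\ref{eq:three}.

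Let $d=3$. Setting one variable to zero in $P_r$ leaves a nonzero multiple of the sum of the other two, and hence at least two monomials. So there are at least six pairs consisting of a monomial of $P_r$ and a variable absent from it. A cube contributes two such pairs, and any other monomial at most one. Thus at least two of the four monomials are cubes.

If there are three cubes, the fourth monomial survives in at most one of the three restrictions. The other two restrictions force the cubes to have equal coefficients. On the plane $X+Y+Z=0$ we have $X^3+Y^3+Z^3=3XYZ$, and distinct cubic monomials are not proportional there. So $P_r$ is a multiple of $X^3+Y^3+Z^3-3XYZ$. This gives the relation $x^3+y^3+3xy-1=0$, whose signs exclude it.

If there are exactly two cubes, there are exactly six pairs, and each restriction is a binomial. After permuting the variables and scaling, $P_r=P_1+P_2$ with
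\[
P_1\in\{X^3+X^2Z,\ X^3-XZ^2\},\qquad P_2\in\{Y^3+Y^2Z,\ Y^3-YZ^2\}.
\]
All four expressions are negative at $(1,1,-2)$, where $P_r$ must vanish. This case is therefore impossible.
\end{IEEEproof}

\section{Fisher Information and Dirichlet Mixtures}
\label{sec:ext}

The usual asymptotic theory of likelihood estimation requires a nonsingular Fisher information. For this property the threshold $\sqrt{2k}+O(1)$ holds with no exceptional weights.

\begin{theorem}\label{th:fisher}
For every choice of positive weights, the Fisher information matrix of the $3k-1$ free parameters in Eq.~\ref{eq:mix} has rank $3\dim V(\Theta)-1$. It is nonsingular if $s(\Theta)>1+\sqrt{2k-4}$. For each $k\ge5$, there is a configuration with $s(\Theta)\ge\lfloor\sqrt{2k-6}\rfloor$ for which it is singular at all weights.
\end{theorem}

\begin{IEEEproof}
The derivative of $F$ in a direction $(\dot\omega_i,\dot a_i,\dot b_i)_{i\le k}\in\R^{3k}$ is
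\[
\dot F=\sum_i g_{\theta_i}\big[u_i+v_i\log x+w_i\log(1-x)\big],
\]
where
\[
v_i=c_i\dot a_i,\qquad w_i=c_i\dot b_i,\qquad u_i=\frac{\dot\omega_i}{B(\theta_i)}-c_i\nabla\log B(\theta_i)\cdot(\dot a_i,\dot b_i).
\]
This linear change of coordinates is invertible. Since $c_ig_{\theta_i}\le F$, the ratio $|\dot F|/F$ is bounded by a multiple of $1+|\log x|+|\log(1-x)|$. Hence the information form $\int_0^1\dot F^2/F$ is finite, and it vanishes exactly when $\dot F=0$.

By Lemma~\ref{lem:class}, $\dot F=0$ is equivalent to
\[
\sum_iu_ig_{\theta_i}=\sum_iv_ig_{\theta_i}=\sum_iw_ig_{\theta_i}=0.
\]
These directions form a space of dimension $3(k-\dim V(\Theta))$. All of them satisfy the constraint $\sum_i\dot\omega_i=0$, because $\sum_i\dot\omega_i=\int_0^1\dot F$. The rank formula follows.

If the matrix is singular, some indecomposable relation is supported in $\Theta$. Lemma~\ref{lem:pack}(a) with $m=0$ then gives $s(\Theta)\le1+\sqrt{2k-4}$. For the last claim, take the whole support in Lemma~\ref{lem:lattice} with $s=\lfloor\sqrt{2k-6}\rfloor$. It has at most $k$ points, and we complete it with points from unused classes.
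\end{IEEEproof}

For Dirichlet mixtures with $J\ge2$ parts, take $\theta\in\R^J_{>0}$ and $g_\theta=\prod_jx_j^{\theta^{(j)}-1}$ on the simplex $\sum_jx_j=1$. Let $B(\theta)$ be the normalizing integral. Relations, degeneracy and identifiability are defined as before, and $s(\Theta)$ is defined with $\Z^J$ in Eq.~\ref{eq:sep}.

\begin{theorem}\label{th:dir}
A mixture of $k\ge2$ Dirichlet distributions with $s(\Theta)>1+\sqrt{2k-2}$ is identifiable whenever the numbers $\omega_i/B(\theta_i)$ are linearly independent over $\Q$, and hence for almost all weights.
\end{theorem}

\begin{IEEEproof}
The restriction of a relation to a class modulo $\Z^J$ is zero or a relation~\cite[Lemma~16]{NG}. This also follows as in Lemma~\ref{lem:class}, by continuation around each of the $J$ hyperplanes $x_j=0$ in the complex affine space $\sum_jx_j=1$.

Suppose that $\Theta$ is degenerate. Restrict a witnessing relation to one class and remove a common factor. We obtain a nonzero polynomial vanishing on $\sum_jx_j=1$, all but at most one of whose terms come from $\Theta$. If $J\ge3$, divide it by the largest power of $x_J$ that divides it, and set $x_J=0$. The result is nonzero and vanishes on $\sum_{j<J}x_j=1$. Repeat until only $x_1,x_2$ remain.

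The surviving shape vectors agree in their last $J-2$ coordinates, so projection onto the first two preserves their distances. We thus obtain a degenerate Beta configuration with at most $k$ points and separation at least $s(\Theta)$. This contradicts Lemma~\ref{lem:pack}(a), as in the proof of Theorem~\ref{th:main}(a).

Hence $\Theta$ is not degenerate, and the support $\Theta'$ of any competitor differs from $\Theta$. The last two paragraphs of the proof of Theorem~\ref{th:dich} apply, with expansion in monomials in $x_1,\dots,x_{J-1}$. They show that $L(\Theta')$ is a proper subspace defined over $\Q$. Since $c\in L(\Theta')$, a competitor can exist only if the $c_i$ are rationally dependent.
\end{IEEEproof}

We do not claim that Theorem~\ref{th:dir} is sharp for $J\ge3$.

\section{Examples \& Comparisons}
\label{sec:ex}

\noindent{\bf Two components.}
The theorem of~\cite{AMK} leaves every integer difference undecided. Theorem~\ref{th:two} decides them all, and gives $\tau(2)=2$ and $\tau^*(2)=3$. For example, the shapes $(1,5)$ and $(5,1)$ used to initialize Beta-SOD have an integer difference, and they give an identifiable mixture for all weights. An instance of case (iii) is
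\[
\tfrac35f(x;1,2)+\tfrac25f(x;3,1)=\tfrac35f(x;2,1)+\tfrac25f(x;1,3).
\]
The two sides have no component in common, yet by Theorem~\ref{th:fisher} the Fisher information is nonsingular at both.

\vskip 0.15cm
\noindent{\bf Three components.}
The classical identity $1=x^3+3xy+y^3$, with $y=1-x$, reads
\[
f(x;1,1)=\tfrac14f(x;4,1)+\tfrac12f(x;2,2)+\tfrac14f(x;1,4).
\]
So $\{(1,1),(4,1),(1,4)\}$ is degenerate, although each of its pairs is identifiable for all weights. Its separation is $3=1+\sqrt{2\cdot3-2}$, so the strict inequality in Theorem~\ref{th:main}(a) is needed. Together with Eq.~\ref{eq:tau}, this example gives $\tau(3)=\tau(4)=\tau(5)=4$.

\vskip 0.15cm
\noindent{\bf Many components.}
For $s=3$, the relation of Lemma~\ref{lem:lattice} is
\[
1+15x^2y^6=x^{10}+10x^7y+25x^4y^2+10xy^3+2x^5y^5+y^{10}.
\]
Any seven of the eight corresponding Beta densities form a mixture that is non-identifiable for all weights. Tab.~\ref{tab:thr} evaluates our bounds for several values of $k$.

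\begin{table}[h]
\centering
\caption{Least separation that guarantees identifiability (exact value or proved range)}
\label{tab:thr}
\begin{tabular}{l|ccccc}
\hline
Number of components $k$ & 2 & 3 & 10 & 100 & 1000\\ \hline
Almost all weights, $\tau(k)$ & 2 & 4 & 5--6 & 15--16 & 45--46\\
All weights, $\tau^*(k)$ & 3 & 4--8 & 5--12 & 15--31 & 49--92\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

Integer differences between Beta shape vectors obstruct identifiability only when some of them are short relative to the number of components. The critical length is $\sqrt{2k}+O(1)$, both for identifiability at almost all weights and for a nonsingular Fisher information at all weights. For two components, Theorem~\ref{th:two} replaces the sufficient condition of~\cite{AMK} by an exact one.

Three questions remain open: the exact value of $\tau(k)$ within the range in Eq.~\ref{eq:tau}, the leading constant of $\tau^*(k)$ between $\sqrt{8/3}$ and $\sqrt8$, and the order of the threshold for Dirichlet mixtures with at least three parts.

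\end{document}
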